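# Stable Selection with Near-Smallest Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to turn a score vector into a set of winners so that nearby score vectors give overlapping sets. This step underlies assumption-free stability guarantees for classification, model selection and ranking. The existing rules, the inflated argmax and its extensions, give an unambiguous answer as often as possible. We ask how small the set can be on every input, and we compute this benchmark exactly for top-$k$ selection. We then give a rule that can be described by the tight constraints of a minimum-cost poisoning attack. On every input, it is less than twice as large as any monotone, label-neutral rule that tolerates a perturbation $\sqrt2$ times larger. Both constants are optimal. With $L$ items, the inflated argmax exceeds the same benchmark by a factor $\Omega(L)$. For full rankings, we reduce the corresponding factor from exponential to $2\sqrt L$, against rules that tolerate a perturbation four times larger.

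## 1 Introduction

Many learning systems score a collection of items and report the best ones. Even if deleting a training point barely changes the scores, it can change the winner. Soloff, Barber and Willett [2] proposed reporting a set of items, chosen so that score vectors at distance less than $\epsilon$ always give intersecting sets. Their *inflated argmax*, combined with bagging, stabilizes any classifier. It has since been applied to model selection [3] and extended to top-$k$ selection and full rankings [4].

The optimality guarantees of these rules concern when the answer is unambiguous. They leave open how large the answer must be otherwise, which matters most when there are many candidates. This leads to our question: *is there one stable rule whose output is close to the smallest possible on every input?*

Our answer resembles the poisoning defense of Banihashem, Singla and Radanovic [1]. Their attacker changes rewards as little as possible to make a target optimal by a margin. With a single state, it raises the target and lowers the leading competitors to a common level. Their key observation is that the attack can be read off from its tight constraints, and their defense spreads its choice over this *tight set* and the target.

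In these terms, the inflated argmax lists every target that an attacker with budget $\epsilon$ can force. We instead list the competitors that the attacker has to push down. Many targets can share the same few competitors, so the second list can be far shorter (Table 1).

| Nonzero scores | Inflated argmax | Tight-set rule | Smallest possible |
|---|---|---|---|
| $0.7,\ 0.3$ | 1 | 1 | 1 |
| $0.54,\ 0.46$ | 1 | 2 | 1 |
| fifty scores of $0.02$ | $10^6$ | 50 | 32 |

*Table 1: Set sizes for $10^6$ items and $\epsilon=0.1$. The last column is the formula of Theorem 2. Theorem 4 explains the conflict between the last two rows.*

**Contributions.**

- We find the smallest possible size of a stable top-$k$ set at each input, and give one rule that is within a factor two of it, allowing slack $\sqrt2$ in the radius.
- We determine the order of the best ratio for every slack $\lambda\ge1$. For the argmax it is $\Theta(L)$ at $\lambda=1$, $\Theta(\sqrt L)$ for $1<\lambda<\sqrt2$, and less than $2$ from $\sqrt2$ on.
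- We show that any rule that is unambiguous as often as possible has a linear ratio for every fixed slack.
- For full rankings, we give a rule with ratio $2\sqrt L$ at slack $4$. The existing rule has an exponential ratio for every fixed slack.

To our knowledge, these are the first guarantees that compare the size of a stable set with the optimum on every input.

## 2 Related Work

**Stable selection.** The framework is due to [2], building on the stability of bagging [5]. Its top-$k$ and ranking versions are due to [4]. List replicability [6] is a related requirement, under which outputs on nearby inputs must fall in a short common list.

**Poisoning attacks and defenses.** Minimum-cost attacks that force a target were studied in [7], among others. We take from [1] the description of such an attack through its optimality conditions, and our rule resembles their use of the tight set as the decision. Here the attacker is only a device for presenting the rule.

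**Sparse alternatives to the argmax.** For $k=1$, our set is the support of the 1.5-entmax map [8] at a suitable temperature. Such supports have been used as conformal prediction sets [9]. A similar threshold appears in [2] as a step in computing the inflated argmax. Our contribution is the stability and size optimality of the set.

**Instance optimality and quorums.** Our benchmark combines instance optimality [10] with resource augmentation [11]. The ranking results adapt square-root arguments from quorum systems [12] and bases of finite groups [13], and the meet-in-the-middle method [14].

## 3 Formal Setting

### 3.1 Preliminaries

There are $L$ items with scores $w\in\mathbb R^L$, sorted as $w_{(1)}\ge\dots\ge w_{(L)}$. Norms are Euclidean, and $z_+=\max\{z,0\}$. Fix $1\le k<L$ and put $N=L-k+1$. The *tail* of $w$ is the vector $x\in\mathbb R^N$ with $x_j=w_{(k-1+j)}$.

A *selection rule* $s$ returns a number of highest-scoring items. That number is at least $k$ and depends only on the sorted scores. Ties at the cutoff may be broken arbitrarily. This covers every permutation-invariant rule that never keeps an item while omitting a better one. The *excess* of $s$ at $w$ is
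$$e_s(w)=|s(w)|-k+1 .$$
For $k=1$ this is the size of the set.

Following [2, 4], a rule is *$\epsilon$-compatible* if, however ties are broken,
$$\|v-w\|<\epsilon\quad\Longrightarrow\quad |s(v)\cap s(w)|\ge k .$$

Suppose that deleting a training point moves the scores by less than $\epsilon$, except for a fraction $\delta$ of the points. A compatible rule then keeps $k$ common items, except for the same fraction. Compatibility is also necessary for this to hold for all scoring algorithms, since an algorithm could return $v$ on $n$ points and $w$ on $n-1$ points.

### 3.2 The Inflated Rules

The inflated top-$k$ [4] is
$$I_\epsilon(w)=\big\{i:\ \text{some } u \text{ has } \|u-w\|<\epsilon \text{ and } u_i\ge u_{(k+1)}+\epsilon/\sqrt2\big\}.$$
For $k=1$ it is the inflated argmax [2]. Testing membership is then the single-state attack problem of [1], with target $i$ and margin $\epsilon/\sqrt2$.

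The inflated full ranking [4] lists the rankings in which each item belongs to the inflated argmax of the items not yet placed.

### 3.3 Problem Statement

Let $\mathrm{OPT}_\epsilon(w)$ be the least excess at $w$ of any $\epsilon$-compatible rule. The minimizing rule may be tailored to $w$. For a slack $\lambda\ge1$, define
$$\Gamma_\lambda(s)=\sup_w\frac{e_s(w)}{\mathrm{OPT}_{\lambda\epsilon}(w)},\qquad \Gamma^*_\lambda=\inf_{s\ \epsilon\text{-compatible}}\Gamma_\lambda(s).\tag{P1}$$
We seek $\Gamma^*_\lambda$ and rules that attain it. The failure probability in bagging bounds scales as $\epsilon^{-2}$, so slack $\sqrt2$ corresponds to a factor two in that probability.

## 4 Top-$k$ Setting

All proofs are in the Appendix.

### 4.1 The Tight-Set Rule

Consider an attacker who must bring the whole tail down to a level $c$:
$$\min_{u}\ \|u-x\|\qquad\text{s.t.}\quad u_j\le c\quad\forall j.\tag{P2}$$
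This is the part of the attack in [1] that acts on the competitors. Its solution is $\widehat x_j=\min\{x_j,c\}$. As in Lemma 1 of [1], the original vector is the solution plus nonnegative multipliers on the tight constraints:
$$x=\widehat x+\alpha,\qquad \alpha_j=(x_j-c)_+ .$$

Let $c(w)$ be the unique level at which the attack costs $\epsilon$, and return the items above it:
$$\sum_{j=1}^N\big(x_j-c(w)\big)_+^2=\epsilon^2,\qquad \Theta_\epsilon(w)=\{i:\ w_i>c(w)\}.\tag{1}$$
We call $\Theta_\epsilon$ the *tight-set rule*. It contains the top $k$ items because $c(w)<x_1$. Computing it takes one sort and one scan.

The multipliers vanish off the tight set. That set therefore certifies the full cost of the attack, whatever happens to the other items.

**Lemma 1.** *If at most $k-1$ items $i\in\Theta_\epsilon(w)$ have $u_i>c(w)$, then $\|u-w\|\ge\epsilon$.*

**Theorem 1.** *The rule $\Theta_\epsilon$ is $\epsilon$-compatible. It returns exactly $k$ items if and only if $w_{(k)}-w_{(k+1)}\ge\epsilon$. Moreover, $\Theta_\epsilon(w)\subseteq I_{\sqrt2\epsilon}(w)$ for all $w$.*

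### 4.2 Size of the Selected Set

We first compute the benchmark and compare the rule with it.

**Theorem 2.** *For every $w$ with tail $x$,*
$$\mathrm{OPT}_\epsilon(w)=\min\Big\{r\ge1:\ 2r>N\ \text{ or }\ 2\sum_{j=1}^r(x_j-x_{r+j})^2\ge\epsilon^2\Big\},\tag{2}$$
*and*
$$e_{\Theta_\epsilon}(w)\le 2\,\mathrm{OPT}_{\sqrt2\epsilon}(w)-1 .$$

The next result shows that neither the slack $\sqrt2$ nor the factor $2$ at that slack can be reduced.

**Theorem 3.** *Let $N\ge3$.*

1. *For $\lambda=1$: $\ N/3\le\Gamma^*_\lambda\le N$.*
2. *For fixed $1<\lambda<\sqrt2$: $\ \Gamma^*_\lambda$ is of order $\sqrt N$, with constants depending only on $\lambda$.*
3. *For $\lambda=\sqrt2$: $\ 2-\frac4{N+2}\le\Gamma^*_\lambda<2$.*
4. *For $\lambda>\sqrt2$: $\ 1\le\Gamma^*_\lambda<2$, and $\Gamma^*_\lambda=1$ once $\lambda\ge2$.*

By (2), a compatible rule can return exactly $k$ items only when $w_{(k)}-w_{(k+1)}\ge\epsilon/\sqrt2$. Doing so on all such inputs has a cost that no fixed slack removes.

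**Theorem 4.** *Let $s$ be $I_\epsilon$, or any $\epsilon$-compatible rule that returns exactly $k$ items whenever $w_{(k)}-w_{(k+1)}\ge\epsilon/\sqrt2$. For every $\lambda\ge1$ and $N>\lceil6\lambda^2\rceil$,*
$$\Gamma_\lambda(s)\ge N/\lceil 6\lambda^2\rceil .$$

### 4.3 Bagged Scores

Let $n$ be even, and let any base algorithm map each subset of $n/2$ training points to a probability vector on the items. Let $w$ be the average output over all such subsets. Let $w^{\setminus i}$ be the average over those that omit point $i$.

**Corollary 1.** *Take $k=1$ and $\epsilon^2=1/(2(n-1)\delta)$. Then $\Theta_\epsilon(w)$ and $\Theta_\epsilon(w^{\setminus i})$ are disjoint for at most $\delta n$ indices $i$. If $\|w\|>\epsilon$, then*
$$|\Theta_\epsilon(w)|\le \frac{2}{\|w\|^2-\epsilon^2},$$
*regardless of $L$. If $\|w\|<\epsilon/\sqrt2$, every $\epsilon$-compatible rule returns more than $L/2$ items.*

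For example, suppose that the votes are spread evenly over $K$ models. The inflated argmax returns all $L$ models once $K>3.42/\epsilon$, which is of order $\sqrt{n\delta}$. The tight-set rule returns just those $K$ models for all $K\le1/\epsilon^2$, which is of order $n\delta$.

## 5 Full Ranking Setting

A ranking is a permutation that maps positions to items. In this section, $x=w\circ\sigma$ is the whole sorted vector and $\sigma$ is any ranking that sorts $w$.

A *ranking rule* assigns a nonempty set $A(x)$ of permutations to each sorted vector, and returns the list $\{\sigma a:a\in A(x)\}$. This covers every permutation-invariant rule, with no monotonicity requirement. The rule is $\epsilon$-compatible if the lists of any two vectors at distance less than $\epsilon$ intersect. We define $\mathrm{OPT}$ and $\Gamma$ as before, using the length of the list.

Let
$$\ell_x(g)=\|x\circ g-x\|,\qquad \mathcal B_\epsilon(x)=\{g:\ \ell_x(g)<\epsilon\}.$$

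**Lemma 2.** *$\mathrm{OPT}_\epsilon(w)$ is the least size of a set $A$ with $AA^{-1}\supseteq\mathcal B_\epsilon(x)$. In particular, $|\mathcal B_\epsilon(x)|^{1/2}\le\mathrm{OPT}_\epsilon(w)\le|\mathcal B_\epsilon(x)|$.*

### 5.1 Two Ranking Rules

The *attack list* contains every ranking that sorts some vector at distance less than $\epsilon/2$ from $w$.

The *split list* lets two nearby vectors meet at a ranking that follows one of them in the first $t$ positions and the other afterwards. For $0\le t\le L$, put
$$P_t(x)=\{g\in\mathcal B_{2\epsilon}(x):\ g(t+1)<\dots<g(L)\},$$
$$H_t(x)=\{g\in\mathcal B_{2\epsilon}(x):\ g(j)=j\text{ for all }j\le t\}.$$
Let $t(x)$ be the first minimizer of $|P_t(x)|+|H_t(x)|$. The split list uses $A(x)=P_{t(x)}(x)\cup H_{t(x)}(x)$.

**Theorem 5.** *Both rules are $\epsilon$-compatible, contain a ranking that sorts $w$, and can be listed in time $\mathrm{poly}(L)$ times their length. For every $w$:*

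1. *the attack list has length at most $\mathrm{OPT}_\epsilon(w)^2$;*
2. *the split list has length at most $2\sqrt L\cdot\mathrm{OPT}_{4\epsilon}(w)$.*

### 5.2 Lower Bounds

**Theorem 6.**

1. *For every fixed $\lambda\ge1$, the inflated full ranking has $\Gamma_\lambda\ge2^{\Omega(L)}$. On one input it lists at least $2^{\lfloor L/2\rfloor}$ rankings, while the attack list has at most $\lfloor L/2\rfloor+1$.*
2. *For every fixed $1\le\lambda<\sqrt2$, every $\epsilon$-compatible ranking rule has $\Gamma_\lambda\ge2^{\Omega(L)}$.*

A polynomial ratio, as in Theorem 5, therefore requires slack.

## 6 Concluding Discussions

We showed that the tight set of a minimum-cost attack is a stable selection of nearly minimal size on every input. Three questions remain.

**The threshold for rankings.** For top-$k$ selection, the ratio becomes bounded exactly at slack $\sqrt2$. For rankings, we only locate the change from exponential to polynomial between $\sqrt2$ and $4$. We also do not know whether the factor $\sqrt L$ is needed.

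**Rules tailored to bagging.** Our lower bounds concern rules that work for every stable scoring algorithm. Bagged scores have more structure, such as $w^{\setminus i}\le2w$, which may permit smaller sets.

**Structured decisions.** Our benchmark uses the symmetry between items. Paths, spanning trees and policies of a Markov decision process lack that symmetry and call for a different benchmark.

## A List of Appendices

- Appendix B contains background and a separation lemma.
- Appendix C proves the results of Section 4.
- Appendix D proves the results of Section 5.

## B Background and a Separation Lemma

We use the rearrangement inequality in the following form: among all ways to order two vectors, their distance is smallest when both are sorted in the same direction.

Say that $v$ and $w$ *conflict* under a selection rule $s$ if $|s(v)\cap s(w)|\le k-1$.

**Lemma 3.** *Let $v,w$ conflict, with tails $x,y$ and excesses $a,b$. Then $a+b\le N$ and*
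$$\|v-w\|^2\ge\sum_{j=1}^a(x_j-y_{b+j})_+^2+\sum_{j=1}^b(y_j-x_{a+j})_+^2 .\tag{3}$$

*Proof.* The set $s(v)\setminus s(w)$ arises from the top $k-1+a$ items of $v$ by deleting at most $k-1$ items. So it has at least $a$ items. Let $J$ consist of its $a$ best items under $v$. The $j$-th largest value of $v$ on $J$ is at least $x_j$.

The set $J$ lies among the $N-b$ items outside $s(w)$. Hence $a\le N-b$, and the $j$-th largest value of $w$ on $J$ is at most $y_{b+j}$. By rearrangement, $J$ contributes at least the first sum in (3). The disjoint set $s(w)\setminus s(v)$ contributes the second sum in the same way. ∎

**Conventions.** We write $T=\lambda^2\epsilon^2/2$. In the lower-bound examples we specify $N$ scores, indexed $1,\dots,N$. The other $k-1$ items receive one common, strictly larger score in both vectors. The two vectors then conflict exactly when their selections among the $N$ specified items are disjoint.

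## C Proofs of Section 4

### C.1 Proof of Lemma 1

Put $c=c(w)$, and let $J$ be the set of $i\in\Theta_\epsilon(w)$ with $u_i\le c$. On $J$ we have $w_i-u_i\ge w_i-c>0$. The set $J$ omits at most $k-1$ items of $\Theta_\epsilon(w)$, and omitting the $k-1$ largest loses the most. Therefore
$$\|u-w\|^2\ge\sum_{i\in J}(w_i-c)^2\ge\sum_{j=1}^N(x_j-c)_+^2=\epsilon^2 .\qquad∎$$

### C.2 Proof of Theorem 1

Suppose that $v$ and $w$ conflict, and assume by symmetry that $c(v)\le c(w)$. An item of $\Theta_\epsilon(w)$ with $v_i>c(w)$ also lies in $\Theta_\epsilon(v)$, so there are at most $k-1$ such items. Lemma 1 gives $\|v-w\|\ge\epsilon$.

The rule returns exactly $k$ items if and only if $x_2\le c(w)$. By (1), this is equivalent to $x_1-x_2\ge\epsilon$.

Finally, let $i\in\Theta_\epsilon(w)$. Lower every tail score exceeding $w_i$ to $w_i$. The squared cost is less than $\epsilon^2$, since $w_i>c(w)$. Then raise item $i$, which has not moved, by $\epsilon$. The resulting vector $u$ satisfies $\|u-w\|<\sqrt2\epsilon$. At most $k$ of its entries exceed $w_i$, so $u_i\ge u_{(k+1)}+\epsilon$. Thus $i\in I_{\sqrt2\epsilon}(w)$. ∎

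### C.3 Proof of Theorem 2

Let $r^*$ be the right side of (2).

*Part 1 (Lower bound).* Suppose that a rule has excess $r<r^*$ at $w$. Then $2r\le N$. For each $j\le r$, exchange the items in tail positions $j$ and $r+j$, carrying the tie-breaking order along. The new vector has the same sorted scores and conflicts with $w$. Its squared distance from $w$ is $2\sum_{j\le r}(x_j-x_{r+j})^2<\epsilon^2$. So the rule is not compatible.

*Part 2 (Upper bound).* Use excess $r^*$ on the rearrangements of $w$, and excess $N$ elsewhere. By Lemma 3, a conflict must involve two rearrangements of $w$, and it requires $2r^*\le N$. Inequality (3) then bounds their squared distance below by $2\sum_{j\le r^*}(x_j-x_{r^*+j})^2\ge\epsilon^2$.

*Part 3 (The tight set).* Let $r=\mathrm{OPT}_{\sqrt2\epsilon}(w)$. If $2r>N$, the excess is at most $N\le2r-1$. Otherwise,
$$\sum_{j=1}^N(x_j-x_{2r})_+^2\ge\sum_{j=1}^r(x_j-x_{r+j})^2\ge\epsilon^2 .$$
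Hence $c(w)\ge x_{2r}$, and at most $2r-1$ tail scores exceed $c(w)$. ∎

### C.4 Proof of Theorem 3

*Part 1 ($\lambda=1$).* Returning all items gives ratio at most $N$. For the lower bound, take
$$v=(\epsilon/2,\ \epsilon/2,\ 0,\dots,0),\qquad w=(d,\dots,d,\ d+\epsilon/\sqrt2).$$
By (2), $\mathrm{OPT}_\epsilon(v)\le2$ and $\mathrm{OPT}_\epsilon(w)=1$. For small $d>0$,
$$\|v-w\|^2=\epsilon^2-(2-\sqrt2)\epsilon d+Nd^2<\epsilon^2 .$$
Break ties toward small indices in $v$ and toward large indices in $w$. Compatibility forces $e_s(v)+e_s(w)>N$, so $3\Gamma_1(s)>N$.

*Part 2a ($1<\lambda<\sqrt2$, upper bound).* Let $\kappa=2-2/\lambda^2\in(0,1)$ and $q=\lceil\sqrt{N/\kappa}\,\rceil\ge2$. Consider the rule with excess $\min\{N,\ q\cdot\mathrm{OPT}_{\lambda\epsilon}\}$. Its ratio is at most $q$, and we show that it is $\epsilon$-compatible.

Let $v,w$ conflict, with tails $x,y$, excesses $a,b$ and benchmark values $a_0,b_0$. Since $a+b\le N$, we have $a=qa_0$ and $b=qb_0$. As $2a_0\le a\le N$ and $2b_0\le b\le N$, formula (2) gives
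$$\sum_{j\le a_0}(x_j-x_a)^2\ge T,\qquad\sum_{j\le b_0}(y_j-y_b)^2\ge T .$$
By symmetry, assume that $d=y_b-x_a\ge0$. The second sum in (3) is at least
$$\sum_{j\le b}(y_j-y_b+d)^2\ge T+bd^2 .$$
The first sum is at least $z^2$, where
$$z=\Big(\sum_{j\le a_0}(x_j-x_a-d)_+^2\Big)^{1/2}.$$
The triangle inequality gives $\sqrt T\le z+d\sqrt{a_0}$. By Cauchy–Schwarz,
$$T\le(z^2+bd^2)(1+a_0/b).$$
Also $a_0\le N/q$ and $b\ge q$, so $a_0/b\le N/q^2\le\kappa$. Therefore
$$\|v-w\|^2\ge T+\frac T{1+\kappa}\ge(2-\kappa)T=\epsilon^2 .$$

*Part 2b ($1<\lambda<\sqrt2$, lower bound).* Fix an integer $C$ with $(1+C^{-1/2})^2<2/\lambda^2$. For $N\ge C+1$, put
$$M=\big\lfloor\sqrt{N/(C+1)}\big\rfloor,\qquad K=CM,\qquad h=\sqrt{T/K}.$$
Then $MK+M\le N$.

Let $v$ equal $h$ on the first $K$ items and $0$ elsewhere. Obtain $w$ from $v$ by raising the last $M$ items to $h$, and then raising item $N$ by a further $\sqrt T$. Formula (2) gives $\mathrm{OPT}_{\lambda\epsilon}(v)\le K$ and $\mathrm{OPT}_{\lambda\epsilon}(w)=1$. Moreover,
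$$\|v-w\|^2=T+2h\sqrt T+Mh^2\le T(1+C^{-1/2})^2<\epsilon^2 .$$
Suppose that $\Gamma_\lambda(s)\le M$, and break ties as in Part 1. Then $s$ selects within the first $MK$ items at $v$, and within the last $M$ items at $w$. This is a conflict, so $\Gamma^*_\lambda\ge M$. For $N\le C$, the bound $\Gamma^*_\lambda\ge1$ from Part 4 suffices.

*Part 3 ($\lambda=\sqrt2$).* Theorem 2 gives $\Gamma^*_\lambda\le 2-1/N$. Now let $s$ be compatible with ratio less than $2$. It has excess $1$ whenever $x_1-x_2\ge\epsilon$. Take
$$v=0,\qquad w=(-\epsilon/N,\dots,-\epsilon/N,\ \epsilon-\epsilon/N).$$
Then $\|v-w\|^2=\epsilon^2(1-1/N)$, and only item $N$ is selected at $w$. So item $N$ is selected at $v$ even when ties place it last, which means $e_s(v)=N$. Since $\mathrm{OPT}_{\lambda\epsilon}(v)=\lfloor N/2\rfloor+1$, the ratio is at least $2N/(N+2)$.

*Part 4 ($\lambda>\sqrt2$).* For any slack, every rule has ratio at least $1$, because the benchmark equals $1$ when $x_1-x_2$ is large. The benchmark is nondecreasing in the radius, so $\Gamma^*_\lambda$ is nonincreasing in $\lambda$. It remains to show that the rule with excess $\mathrm{OPT}_{2\epsilon}$ is $\epsilon$-compatible.

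Take a conflict with $a\le b$. Then $2a\le N$, so $\sum_{j\le a}(x_j-x_{a+j})^2\ge2\epsilon^2$. For $j\le a$,
$$(x_j-y_{b+j})_++(y_j-x_{a+j})_+\ge x_j-x_{a+j},$$
because $y_j\ge y_{b+j}$. Thus (3) is at least $\frac12\sum_{j\le a}(x_j-x_{a+j})^2\ge\epsilon^2$. ∎

### C.5 Proof of Theorem 4

Let $K=\lceil6\lambda^2\rceil$ and $h=\sqrt{T/K}$, so that
$$h\le\epsilon/\sqrt{12}<(1-1/\sqrt2)\epsilon .$$
Let $v$ equal $h$ on the first $K$ items and $0$ elsewhere. By (2), $\mathrm{OPT}_{\lambda\epsilon}(v)\le K$.

Raising item $N$ to $h+\epsilon/\sqrt2$ costs less than $\epsilon$, so $N\in I_\epsilon(v)$. The same move works for every other specified item, so $I_\epsilon$ has excess $N$.

Any other rule in the statement selects only item $N$ among the specified items at the raised vector. By compatibility, it selects item $N$ at $v$ even when ties place it last. Its excess at $v$ is therefore also $N$. ∎

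### C.6 Proof of Corollary 1

*Part 1 (Stability).* We follow the variance argument of [2, 5], pairing each subset with its complement as in [15]. Let $S$ be a uniform subset of size $n/2$, with output $f(S)$. Put $\chi_i=1$ if $i\notin S$ and $\chi_i=-1$ otherwise. Let $F=(f(S)-f(S^c))/2$. Then
$$w^{\setminus i}-w=\mathbb E[f(S)\chi_i]=\mathbb E[F\chi_i],\qquad\|F\|^2\le\tfrac12 .$$
The Gram matrix of the $\chi_i$ has diagonal entries $1$ and off-diagonal entries $-1/(n-1)$. Its largest eigenvalue is $n/(n-1)$. Applying this to each coordinate of $F$ gives
$$\sum_i\|w^{\setminus i}-w\|^2\le\frac n{n-1}\,\mathbb E\|F\|^2\le n\delta\epsilon^2 .$$
At most $\delta n$ terms can reach $\epsilon^2$, and Theorem 1 covers the others.

*Part 2 (Size).* If $\|w\|>\epsilon$, then $c=c(w)>0$. Summing $(w_i-c)_+^2\ge w_i^2-2cw_i$ gives $c\ge(\|w\|^2-\epsilon^2)/2$. A probability vector has at most $1/c$ entries above $c$.

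If $\|w\|<\epsilon/\sqrt2$, then $2\sum_{j\le r}(x_j-x_{r+j})^2\le2\|w\|^2<\epsilon^2$ for all $r\le L/2$. Formula (2) gives the last claim. ∎

## D Proofs of Section 5

The triangle inequality gives $\ell_x(gh)\le\ell_x(g)+\ell_x(h)$. Also $\ell_x(g^{-1})=\ell_x(g)$.

Let $x=v\circ\sigma$ and $y=w\circ\tau$ be sorted, and put $g=\sigma^{-1}\tau$. Then
$$\|v-w\|=\|x\circ g-y\|,\qquad\text{the lists of }v\text{ and }w\text{ meet}\iff g\in A(x)A(y)^{-1}.\tag{4}$$

### D.1 Proof of Lemma 2

Taking $y=x$ in (4) shows that compatibility requires $A(x)A(x)^{-1}\supseteq\mathcal B_\epsilon(x)$. Conversely, use any such set at $x$, and all permutations at every other sorted vector. By (4), this rule is compatible. The two bounds follow from $|AA^{-1}|\le|A|^2$ and from the choice $A=\mathcal B_\epsilon(x)$, which contains the identity. ∎

### D.2 Proof of Theorem 5

For both rules, $A(x)$ contains the identity.

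*Part 1 (Attack list).* If $\|v-w\|<\epsilon$, a ranking that sorts $(v+w)/2$ belongs to both lists.

For the length, let $\sigma$ sort $w$, with $x=w\circ\sigma$. Let $\pi$ sort a vector $u$ with $\|u-w\|<\epsilon/2$. Rearrangement gives $\|u\circ\pi-x\|\le\|u-w\|$. Hence
$$\ell_x(\sigma^{-1}\pi)=\|w\circ\pi-x\|\le\|w\circ\pi-u\circ\pi\|+\|u\circ\pi-x\|<\epsilon .$$
The list therefore has at most $|\mathcal B_\epsilon(x)|\le\mathrm{OPT}_\epsilon(w)^2$ members.

*Part 2 (Factorization).* Fix $t$. Every permutation factors uniquely as $g=ph$, where $p$ is increasing after position $t$ and $h$ fixes $1,\dots,t$. The factor $p$ agrees with $g$ on the first $t$ positions. For sorted $x$ and $y$, rearrangement on the remaining positions gives
$$\|x\circ p-y\|\le\|x\circ g-y\|.\tag{5}$$

*Part 3 (The split list is compatible).* Let $\|v-w\|<\epsilon$, with the notation of (4). By symmetry, assume that $t(x)\ge t(y)$. Factor $g=ph$ at $t=t(x)$. Rearrangement gives $\|x-y\|<\epsilon$. Together with (5), this yields
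$$\ell_x(p)\le\|x\circ p-y\|+\|y-x\|<2\epsilon,$$
$$\ell_y(h)\le\|y\circ h-x\circ p\circ h\|+\|x\circ g-y\|<2\epsilon .$$
So $p\in P_{t(x)}(x)$ and $h^{-1}\in H_{t(x)}(y)\subseteq H_{t(y)}(y)$. Thus $g\in A(x)A(y)^{-1}$, and the lists meet.

*Part 4 (Length of the split list).* Put $p_t=|P_t(x)|$, $h_t=|H_t(x)|$ and $Z=|\mathcal B_{4\epsilon}(x)|$. Unique factorization and subadditivity of $\ell_x$ give $p_th_t\le Z$.

Next, $p_{t+1}\le Lp_t$. To see this, map each member of $P_{t+1}(x)$ to its first factor at $t$. By (5) with $y=x$, the image lies in $P_t(x)$. A preimage is determined by its value at position $t+1$.

Let $t$ be the first index with $Lp_t\ge h_t$. It exists because $h_L=1$. Then
$$h_t^2\le Lp_th_t\le LZ .$$
If $t=0$, then $p_t=1$. Otherwise $Lp_{t-1}^2<p_{t-1}h_{t-1}\le Z$, so $p_t\le Lp_{t-1}\le\sqrt{LZ}$. By the choice of $t(x)$ and Lemma 2,
$$|A(x)|\le2\sqrt{LZ}\le2\sqrt L\cdot\mathrm{OPT}_{4\epsilon}(w).$$

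*Part 5 (Running time).* By (5), a prefix extends to a member of $\mathcal B_{2\epsilon}(x)$ if and only if its increasing completion is a member. Depth-first search therefore lists each $P_t(x)$ and each $H_t(x)$ with polynomial delay. Run the searches for all $t$ in parallel, one output per value of $t$ in each round. This finds $t(x)$ within the stated time.

The attack list has the same prefix property. Given a witness $u$, reassign its values on the unplaced items in the order of $w$. This preserves the prefix and does not increase $\|u-w\|$. Testing the completed ranking is one isotonic regression. ∎

### D.3 Proof of Theorem 6

In both parts, $2m$ items form $m$ pairs. We place the pairs, and any leftover items, sufficiently far apart. Then $\mathcal B_{\lambda\epsilon}$ contains only products of swaps within pairs, which we identify with subsets of $\{1,\dots,m\}$. If every pair has gap $d$, a subset of size $r$ has $\ell^2=2d^2r$.

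*Part 1.* Take $m=\lfloor L/2\rfloor$ and $d=\epsilon/2$. When a pair leads the unplaced items, its lower member can be given margin $\epsilon/\sqrt2$ at cost $(d+\epsilon/\sqrt2)/\sqrt2<\epsilon$. The best unplaced item is always in the inflated argmax. So the inflated full ranking contains all $2^m$ combinations of swaps.

Members of $\mathcal B_{\lambda\epsilon}$ have fewer than $2\lambda^2$ swaps, so Lemma 2 gives $\mathrm{OPT}_{\lambda\epsilon}\le(m+1)^{2\lambda^2}$. Also $|\mathcal B_\epsilon|=m+1$, which bounds the attack list by Part 1 of D.2.

*Part 2.* Take $m=2\lfloor L/4\rfloor$. Fix $\theta\in(\lambda^2/2,1)$ and put $\beta=\lambda^2/(4\theta)<1/2$. Let $x$ have gap $0$ in every pair. Let $y$ have the same pair centers and gap $d$, where $md^2/2=\theta\epsilon^2$.

Every product of swaps $g$ satisfies $\|x\circ g-y\|^2=\theta\epsilon^2<\epsilon^2$. By (4), every compatible rule has
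$$|A(x)|\,|A(y)|\ge2^m .\tag{6}$$

Each subset is the disjoint union of a subset of the first $m/2$ pairs and a subset of the last $m/2$ pairs. Lemma 2 gives
$$\mathrm{OPT}_{\lambda\epsilon}(x)\le2^{m/2+1}.$$

The members of $\mathcal B_{\lambda\epsilon}(y)$ are the subsets $D$ with $|D|<\beta m$. Rotate a cyclic interval $J$ of length $m/2$ until it becomes its complement. Each step changes $|D\cap J|$ by at most one. So for some $J$, both $D\cap J$ and $D\setminus J$ have size at most $\beta m/2+1$. Apply Lemma 2 to the family of all subsets of at most this size that lie in a cyclic interval of length $m/2$. With $\mathsf H$ the binary entropy, we obtain
$$\mathrm{OPT}_{\lambda\epsilon}(y)\le m\,2^{(\mathsf H(\beta)+o(1))m/2}.$$

Combining the two bounds with (6) gives
$$\Gamma_\lambda(s)^2\ge2^{(1-\mathsf H(\beta)-o(1))m/2}.$$
Since $\mathsf H(\beta)<1$, this is $2^{\Omega(L)}$. ∎
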